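# Many-Agent Learning in Contextual Games under Unknown Constraints: A Trichotomy of Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast $N$ agents can learn a constrained contextual coarse correlated equilibrium (c.z.CCE) from bandit feedback. Contexts are i.i.d., and each agent has a fixed number of actions and of private constraints. For each fixed action profile, the unknown rewards and constraints are assumed to lie in a known class of functions of the context.

For classes generated by binary functions, and for $N$ between order $\log^2T$ and $T$, we show that the minimax equilibrium error after $T$ rounds falls into one of three regimes. It decays polynomially if the Littlestone dimension is finite. It is $1/\sqrt{\log T}$, up to a factor $\sqrt{\log\log T}$, if the VC dimension is finite and the Littlestone dimension is not. Otherwise it does not decay. Thus the curse of multi-agents can be avoided exactly when the class is online learnable, even though contexts are stochastic.

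For standard smooth kernels on $[0,1]^d$ and polynomially many agents, we show that the rate is $T^{-1/(d+2)}$ up to logarithms, even for affine rewards. The upper bounds are attained by decentralized algorithms, not necessarily computationally efficient, which all agents follow. The lower bounds hold for centralized learners.

## 1 Introduction

Drivers in a road network and buildings on a power grid play a different game every day, depending on a public context such as the weather. Contextual games (Sessa et al., 2020) model these interactions. Maddux and Kamgarpour (2024) added unknown constraints and showed that no-regret, no-violation play approaches a c.z.CCE.

Their regret bound for infinite context spaces has two costly terms. One is an information gain over joint actions, which can be exponential in the number of agents. The other is $T^{(d+1)/(d+2)}$, which comes from discretizing a $d$-dimensional context space and ignores smoothness beyond Lipschitz continuity.

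Each cost disappears in isolation. With one context, many agents learn a CCE almost as fast as one agent learns a best action. With few agents, one can fit the reward of every action profile by regression. This raises a basic question: **which regularity in the context lets many agents learn an equilibrium?**

In this paper, we answer the question for i.i.d. contexts. Statistical learnability suffices for convergence, but polynomial rates require online learnability. For example, if rewards are step functions of a single temperature reading, then accuracy $\epsilon$ can require $\exp(\Omega(\epsilon^{-2}))$ rounds with only $O(\epsilon^{-4})$ agents.

**Related work.** The infinite-context bounds of Sessa et al. (2020) and Maddux and Kamgarpour (2024) follow Hazan and Megiddo (2007) in assuming a Lipschitz optimal policy. The latter bound also takes the constraints to be independent of the context. Both allow arbitrary opponents and contexts. We treat self-play with i.i.d. contexts, but allow all feasible deviation policies and context-dependent constraints. For one agent, the exponent $(d+1)/(d+2)$ is optimal for Lipschitz rewards (see Slivkins, 2014), whereas affine rewards allow regret of order $\sqrt T$ up to logarithms.

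Exponential dependence on $N$ was removed for tabular Markov games by Jin et al. (2021) and Song et al. (2021). Cui et al. (2023) and Wang et al. (2023) removed it under linear function approximation, assuming that values remain in the class after averaging over the opponents' state-dependent policies. Wang et al. also treat general classes with restricted deviations. We make no such closure assumption. Our lower bounds apply to Markov games of horizon one.

The Littlestone dimension characterizes private learning (Alon et al., 2019; Bun et al., 2020). It has also been used for games with infinite action sets (Daskalakis and Golowich, 2022; Assos et al., 2023). Here two actions per agent suffice, and the dimension concerns the context.

Our partition for Littlestone classes is the rank-splitting argument of Malliaris and Shelah (2014), run on samples; see Coregliano and Jeronimo (2026) for recent bounds and algorithms. One step of our refinement for VC classes is a regularity argument of the kind in Lovász and Szegedy (2010). The main lower bound borrows the use of nearly orthogonal directions from Nemirovski and Yudin (1983).

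**Contributions.** For i.i.d. contexts, fixed numbers of actions and constraints, and $N\le T$, we obtain the following minimax equilibrium errors.

- For dual Littlestone dimension $D$, the error is $\tilde O(T^{-1/(D+2)})$. For every $D$, this exponent is optimal for some class when $N$ is polynomial in $T$.
- For **every** VC class of infinite Littlestone dimension, the error is $1/\sqrt{\log T}$ up to a factor $\sqrt{\log\log T}$, once $N$ is of order $\log^2T$.
- For standard smooth kernels on $[0,1]^d$, the error is $\tilde\Theta(T^{-1/(d+2)})$ when $N$ is polynomial in $T$. For the worst bounded kernel and $N$ at least of order $\log T$, it is $1/\sqrt{\log T}$ up to a factor $\sqrt{\log\log T}$.

## 2 Problem Setup

There are $N$ players. Player $i$ has an action set $\mathcal A_i$ of size $K\ge2$, a reward $r_i(a,z)$, and $M\ge1$ constraints $g_{i,m}(a_i,z)$. Here $a\in\mathcal A=\prod_i\mathcal A_i$ and $z\in\mathcal Z$. An action $b$ is *feasible* at $z$ if $g_{i,m}(b,z)\le0$ for all $m$. A policy $\pi:\mathcal Z\to\mathcal A_i$ is feasible if it always selects a feasible action. We extend rewards linearly to mixed strategies and assume the usual measurability conditions.

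**Assumption 1 (Feasibility).** Every player has a feasible action at every context.

Contexts are drawn i.i.d. from an unknown law $\mu$. The following is the population version of the c.z.CCE of Maddux and Kamgarpour (2024).

**Definition 1.** For a joint policy $\rho:\mathcal Z\to\Delta(\mathcal A)$, draw $z\sim\mu$ and $a\sim\rho(z)$, and set
$$\operatorname{gap}_i(\rho)=\sup_{\pi\text{ feasible}}\mathbb E\big[r_i(\pi(z),a_{-i},z)-r_i(a,z)\big],\qquad \operatorname{vio}_{i,m}(\rho)=\mathbb E\,[g_{i,m}(a_i,z)]_+ .$$
Let $\operatorname{err}(\rho)$ be the largest of these numbers. We call $\rho$ an $\epsilon$-c.z.CCE if $\operatorname{err}(\rho)\le\epsilon$.

### 2.1 Feedback model and regularity assumption

**Assumption 2 (Feedback).** In round $t$, all players see $z^t$ and choose actions $a^t$. Each player then receives measurements in $[-1,1]$ of her own reward and constraints. Given $(a^t,z^t)$, the measurements have a fixed law, independent of the past, with the correct means.

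For a known class $\mathcal F\subseteq[-1,1]^{\mathcal Z}$, let $\bar{\mathcal F}$ be the convex hull of $\mathcal F\cup(-\mathcal F)\cup\{1,-1\}$.

**Assumption 3 (Regularity).** For all $i,m,a$, the functions $r_i(a,\cdot)$ and $g_{i,m}(a_i,\cdot)$ belong to $\bar{\mathcal F}$.

The dependence on the action profile is unrestricted, as in a normal-form game. We study
$$\mathcal E(T,N)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\operatorname{err}(\hat\rho),$$
where instances satisfy Assumptions 1–3 and $\hat\rho$ is the output after $T$ rounds. The infimum includes centralized learners, which control all players and see all measurements.

Our algorithms are *decentralized*: each player uses only the contexts, her own actions and her own measurements. Their output is executed using a shared random index.

For a binary class $\mathcal H\subseteq\{0,1\}^{\mathcal Z}$, consider complete binary trees whose internal nodes are labelled by members of $\mathcal H$. A set $U\subseteq\mathcal Z$ *shatters* such a tree if, for every root-to-leaf path, some $z\in U$ gives the values prescribed by its turns. Let $\operatorname{rk}(U)$ be the largest depth of a tree shattered by $U$, with $\operatorname{rk}(\emptyset)=-1$.

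The *dual Littlestone dimension* is $D=\operatorname{rk}(\mathcal Z)$. Exchanging the roles of contexts and functions gives the *Littlestone dimension*. Its finiteness characterizes online learnability and implies finite VC dimension.

**Fact 1** (Shelah and Hodges; see Alon et al., 2019, Theorem 3). *The Littlestone dimension is infinite if and only if, for every $J$, there are $z_1,\dots,z_J\in\mathcal Z$ and $h_1,\dots,h_J\in\mathcal H$ with $h_k(z_j)=\mathbf 1\{j\ge k\}$.*

This condition is symmetric in contexts and functions, so the Littlestone dimension is finite exactly when $D$ is.

Throughout, $c,C>0$ denote constants depending only on the class, $K$ and $M$. We assume $T\ge C$ and write $\Lambda=\log(NT)$.

## 3 Algorithms and Rates

Our main result is the following.

**Theorem 1 (Trichotomy).** *Let $\mathcal F=\mathcal H$ be binary and let $C\log^2T\le N\le T$.*

1. *If $\mathcal H$ has finite Littlestone dimension, then*
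$$cT^{-1/2}\le\mathcal E(T,N)\le C\left(\frac{\log T}{T}\right)^{1/(D+2)}.$$
2. *If $\mathcal H$ has finite VC dimension and infinite Littlestone dimension, then*
$$\frac{c}{\sqrt{\log T}}\le\mathcal E(T,N)\le C\sqrt{\frac{\log\log T}{\log T}}.$$
3. *If $\mathcal H$ has infinite VC dimension, then $\mathcal E(T,N)\ge1/6$.*

It follows from Theorems 2 and 3 below and two elementary bounds in Appendix A.2.

Our upper bounds partition the context space. For a cell $S$, let $\mu_S$ be the conditional law and let $f_S=\int f\,d\mu_S$. Suppose the players know a partition and numbers $\alpha,\omega_S\ge0$ such that
$$\int_S|f-f_S|\,d\mu\le\alpha\mu(S)+\omega_S\qquad\text{for all cells }S\text{ and all }f\in\bar{\mathcal F}.\tag{1}$$
It suffices to check (1) on $\mathcal F$, since its left side is a seminorm that vanishes on constants.

> **Algorithm 1: Cell-wise play, for player $i$.**
>
> 1. Play uniformly for $\lfloor T/3\rfloor$ rounds. Record the frequency $\hat\mu(S)$ of each cell, and the mean measurement $\hat g_{m,S}(b)$ of constraint $m$ when playing $b$ in $S$.
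> 2. For a large constant $C_1$, set
> $$\tau_S=C_1\Big(\alpha+\frac{\omega_S}{\hat\mu(S)}+\sqrt{\frac{\Lambda}{T\hat\mu(S)}}\Big),\qquad X_{i,S}=\{x\in\Delta(\mathcal A_i):x(b)\hat g_{m,S}(b)\le\tau_S\ \ \forall b,m\}.$$
> 3. For $\lfloor T/3\rfloor$ more rounds, run one copy of Exp3.P per cell, whose arms are the vertices of $X_{i,S}$. Pulling $x$ means playing an action drawn from $x$.
> 4. For $z\in S$, the output policy draws a common uniform visit to $S$ from Step 3. Each player then samples independently from the arm she pulled at that visit.
>
> Play is arbitrary on cells where a step is undefined.

The polytope $X_{i,S}$ handles actions that are feasible on only part of a cell. It limits the probability of an action that looks infeasible on average.

### 3.1 Finite Littlestone dimension

For nonempty $U$ and $h\in\mathcal H$, at least one of $U\cap\{h=0\}$ and $U\cap\{h=1\}$ has rank below $\operatorname{rk}(U)$. Otherwise we could join two trees under a root labelled $h$. Fix such a side and call it $E_U(h)$.

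> **Algorithm 2: Partition by rank, with parameter $\theta\in(0,1)$.**
>
> The only region of level $0$ is $\mathcal Z$. For $\ell=0,\dots,D-1$, observe $\lfloor T/(3D)\rfloor$ fresh contexts, with empirical law $\hat\mu$. For each region $U$ of level $\ell$:
>
> 1. Set $S=U$.
> 2. While some $h$ has $\hat\mu(S\cap E_U(h))\ge\theta^{\ell+1}$, make $S\cap E_U(h)$ a region of level $\ell+1$ and remove it from $S$.
> 3. Declare the remaining set $S$ a cell.
>
> Regions of level $D$ are also cells.

Contexts are public, so a common tie-breaking rule gives all players the same partition.

**Theorem 2.** *If $\mathcal F=\mathcal H$ has dual Littlestone dimension $D<\infty$, then Algorithm 2 followed by Algorithm 1 achieves, for every $N$,*
$$\mathbb E\operatorname{err}(\hat\rho)\le C(\Lambda/T)^{1/(D+2)}.$$
*For every $D\ge1$, the class $\{\mathbf 1\{z_j=u\}:j\le D,\ u\in\mathbb N\}$ on $\mathbb N^D$ has dual Littlestone dimension $D$. For this class, $\mathcal E(T,N)\ge cT^{-1/(D+2)}$ whenever $N\ge CT^{1/(D+2)}$.*

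The proofs are in Appendices A.1.1 and A.2.1. The matching class consists of the one-hot encodings of $D$ categorical features.

### 3.2 Infinite Littlestone dimension

For thresholds on an interval, no finite partition makes (1) small, because every cell is cut by some threshold. However, a fixed threshold cuts only one cell of an interval partition. We exploit this by refining the partition after each update of the players' strategies.

> **Algorithm 3: Repeated refinement, with parameter $\epsilon\in(0,1/2)$.**
>
> Set $L=\lceil2\epsilon^{-2}\log K\rceil$, $\eta=\epsilon^2/(K(M+L))$, $s=\lceil C\Lambda/\eta^2\rceil$ and $\mathcal P_0=\{\mathcal Z\}$. Run phases $\ell=0,\dots,L+1$, each of $\lfloor T/(L+2)\rfloor$ rounds.
>
> 1. *Refinement.* In phase $\ell$, abandon each cell of $\mathcal P_\ell$ visited fewer than $s$ times. In every other cell, use the first $s$ visits for all estimates. Choose one $h\in\mathcal H$ for each pattern on these $s$ contexts. The atoms that the chosen functions generate inside the cell are its children in $\mathcal P_{\ell+1}$.
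> 2. *Constraints.* Play uniformly in phases $0$ and $1$. On each cell of $\mathcal P_1$, player $i$ estimates the cell means of her constraints. Let $\hat{\mathcal A}_i$ contain the actions whose estimates are all at most $2\epsilon$, or all actions if there are none.
> 3. *Rewards.* On each cell of $\mathcal P_\ell$, $1\le\ell\le L$, take the Hedge distribution on $\hat{\mathcal A}_i$ for the gains $\hat Q_i^1,\dots,\hat Q_i^{\ell-1}$. Mix it with weight $\epsilon$ of the uniform distribution on $\hat{\mathcal A}_i$ to obtain $p_i^\ell$. Play $p_i^\ell$ in phase $\ell+1$. On each child, let $\hat Q_i^\ell(b)$ estimate the cell mean of $r_i(b,p_{-i}^\ell,\cdot)$ for $b\in\hat{\mathcal A}_i$.
> 4. *Output.* At $z$, use $\frac1L\sum_{\ell=1}^L\bigotimes_ip_i^\ell$, computed along the cells containing $z$.
>
> All estimates are importance-weighted averages clipped to $[-1,1]$. Play is arbitrary on abandoned cells.

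**Theorem 3.** *Let $\mathcal F=\mathcal H$ be binary.*

1. *If $\mathcal H$ has finite VC dimension and $N\le T$, Algorithm 3 with suitable $\epsilon$ achieves $\mathbb E\operatorname{err}(\hat\rho)\le C\sqrt{\log\log T/\log T}$.*
2. *If $\mathcal H$ has infinite Littlestone dimension and $N\ge C\log^2T$, then $\mathcal E(T,N)\ge c/\sqrt{\log T}$.*

The proofs are in Appendices A.1.2 and A.2.2. In the lower bound, all players but one are paid to announce the context. The last player's reward is an arbitrary function of the announcement and her own action. This reward is constant in $z$ for each profile, so it satisfies Assumption 3. In equilibrium, however, it is an arbitrary function of $z$.

The difficulty is that an approximate equilibrium allows every announcer to err, in a correlated way. We construct a game in which every $\epsilon$-c.z.CCE still reveals $\Omega(\epsilon^{-2})$ bits of the context.

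**Corollary 1.** *For a binary class, expected error $\epsilon$ is achievable in $\operatorname{poly}(N,1/\epsilon)$ rounds if and only if the Littlestone dimension is finite.*

*Proof.* Sufficiency follows from Theorem 2. For necessity, apply Theorem 3 with $N=\Theta(\log^2T)$ and $\epsilon=\Theta(1/\sqrt{\log T})$. ∎

### 3.3 Kernel classes

**Theorem 4.**

1. *Let $\mathcal Z=[0,1]^d$. If $\mathcal F$ is uniformly Lipschitz, then $\mathcal E(T,N)\le C(\Lambda/T)^{1/(d+2)}$. If some $f_1,\dots,f_d\in\mathcal F$ map $\mathcal Z$ onto a subset of $\mathbb R^d$ with nonempty interior, then*
$$\mathcal E(T,N)\ge\frac{c\,T^{-1/(d+2)}}{\log T}\qquad\text{whenever }N\ge CT^{1/(d+2)}\log^3T.$$
2. *Let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space with $k(z,z)\le1$. For $N\le T$, we have $\mathcal E(T,N)\le C\sqrt{\log\log T/\log T}$. For the linear kernel on the unit ball of $\ell_2$, we have $\mathcal E(T,N)\ge c/\sqrt{\log T}$ whenever $N\ge C\log T$.*

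*Both upper bounds are attained by Algorithm 1 with a suitable partition.*

The proofs are in Appendices A.1.3 and A.2.3. Both hypotheses of part 1 hold for the unit balls of the squared exponential kernel, the Matérn kernel with $\nu>1$, and normalized polynomial kernels with positive offset. For the first two, center $d$ kernel functions at small coordinate shifts of an interior point and apply the inverse function theorem. For the third, use multiples of the coordinates.

The exponent in part 1 is the one that Maddux and Kamgarpour (2024) obtain by discretization. With polynomially many players, additional smoothness does not improve it.

### 3.4 Regret and constraint violation

Let $\rho^t(z)$ be the law of $a^t$ given the past and $z^t=z$, and let $\bar\rho=\frac1T\sum_t\rho^t$. Then $T\operatorname{gap}_i(\bar\rho)$ and $T\operatorname{vio}_{i,m}(\bar\rho)$ are the constrained contextual regret and cumulative violation, with each summand replaced by its conditional expectation. Let $\mathcal R(T,N)$ be the minimax expectation of their maximum.

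**Proposition 1.** *For every $T_0\le T$,*
$$T\,\mathcal E(T,N)\le\mathcal R(T,N)\le2T_0+T\,\mathcal E(T_0,N).$$

*Proof.* For the first inequality, output $\bar\rho$. For the second, learn for $T_0$ rounds and then play the output. The function $\operatorname{err}$ is convex and at most $2$. ∎

In the three cases of Theorem 1, $\mathcal R(T,N)$ is therefore $\tilde O(T^{1-1/(D+3)})$, $T/\sqrt{\log T}$ up to a factor $\sqrt{\log\log T}$, and $\Theta(T)$, respectively.

## 4 Conclusion and Further Discussion

For binary-generated classes and i.i.d. contexts, the VC dimension decides whether many agents can learn a c.z.CCE. The Littlestone dimension decides whether they can do so at a polynomial rate. All our lower bounds use unconstrained games, so unknown private constraints leave this classification unchanged.

A factor $\sqrt{\log\log T}$ remains open in the middle regime. We also leave open the exact exponent of each individual Littlestone class, computational efficiency, and coupling constraints.

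## A Appendix

### A.1 Upper bounds

Besides the Chernoff, Hoeffding and Azuma inequalities, we use the following standard results.

**(F1)** Hedge with $K$ actions and gains in $[-1,1]$ has regret at most $\sqrt{2L\log K}$ over $L$ steps. Exp3.P with $A$ arms and adaptively chosen rewards in $[-1,1]$ has regret $O(\sqrt{nA\log(nA/\delta)})$ over $n$ steps, with probability $1-\delta$. Doubling removes the need to know $n$ (Auer et al., 2002; Cesa-Bianchi and Lugosi, 2006).

**(F2)** A class of VC dimension $V$ has at most $(n+1)^V$ patterns on $n$ points. Any $n$ of its members generate at most $(n+1)^{2^{V+1}}$ atoms (Sauer's lemma and Assouad, 1983).

**(F3)** Suppose a family of sets has at most $\Pi$ patterns on any $2n$ points. With probability $1-\delta$ over $n$ samples, every member $E$ satisfies $\mu(E)\le2\hat\mu(E)+4\log(4\Pi/\delta)/n$ (Boucheron et al., 2005, Section 5).

**(F4)** Let $Y$ lie in the unit ball of a Hilbert space and let $\phi$ be $1$-Lipschitz. With probability $1-\delta$, the empirical means of $\phi(\langle f,Y\rangle)$ over $n$ samples are within $O(\sqrt{\log(2/\delta)/n})$ of their expectations, uniformly over $\|f\|\le1$ (Boucheron et al., 2005, Sections 3–4).

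Events of probability $O(1/T)$ contribute $O(1/T)$ to the expected error, and we discard them.

**Lemma 1.** *If a partition with $J$ cells satisfies (1), then with probability at least $1-1/T$, Algorithm 1 outputs a policy with*
$$\operatorname{err}(\hat\rho)\le C\Big(\alpha+\sum_S\omega_S+\sqrt{J\Lambda/T}\Big).$$

*Proof.* We may assume $J\Lambda\le T$. For a large constant $C_0$, the cells of mass below $C_0\Lambda/T$ contribute $O(J\Lambda/T)$ to the error. For every other cell, put
$$o_S=\alpha+\omega_S/\mu(S),\qquad e_S=\sqrt{\Lambda/(T\mu(S))}.$$

By concentration and a union bound, the following hold for all these cells and all players. The numbers of visits in Steps 1 and 3 are within a factor $2$ of their means. Each action is played at least $cT\mu(S)$ times in $S$ during Step 1. Each constraint estimate is within $Ce_S$ of its cell mean. For large $C_1$, it follows that
$$o_S+|\hat g_{m,S}(b)-g_{i,m}(b,\cdot)_S|\le\tau_S\le C(o_S+e_S).$$

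*Feasible policies.* Let $\pi$ be feasible for player $i$ and put $x^\pi(b)=\mu_S(\pi=b)$. The function $g=g_{i,m}(b,\cdot)$ is nonpositive where $\pi=b$, so
$$x^\pi(b)\,g_S\le\int_{\{\pi=b\}}(g_S-g)\,d\mu_S\le o_S.$$
Thus $x^\pi\in X_{i,S}$. In particular, this polytope is nonempty. It is a simplex with an upper bound on each coordinate, so it has at most $K2^K$ vertices.

*Violation.* Let $\rho_S$ be the output on $S$. Its $i$-th marginal $\bar x$ lies in $X_{i,S}$ by convexity. Hence the conditional violation is at most
$$\sum_b\bar x(b)\big([\hat g_{m,S}(b)]_++\tau_S\big)\le(K+1)\tau_S.$$

*Gap.* Let $r_{i,S}(a)=r_i(a,\cdot)_S$ be the averaged game, and condition on the sequence of visited cells. At each visit to $S$, assign to each arm $x$ the measurement it would produce. Given the past and the other players' arms $x_{-i}^t$, this measurement has mean $r_{i,S}(x,x_{-i}^t)$. By (F1), Azuma's inequality and a union bound,
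$$r_{i,S}(x,\rho_{S,-i})-r_{i,S}(\rho_S)\le Ce_S$$
for every vertex $x$, and hence for every $x\in X_{i,S}$.

Each function $r_i(b,\rho_{S,-i},\cdot)$ lies in $\bar{\mathcal F}$. Therefore (1) gives
$$\int r_i(\pi(z),\rho_{S,-i},z)\,d\mu_S\le r_{i,S}(x^\pi,\rho_{S,-i})+Ko_S.$$
So the conditional gain of $\pi$ is at most $C(o_S+e_S)$.

Finally, sum over the cells with weights $\mu(S)$. By Cauchy–Schwarz, $\sum_S\mu(S)e_S\le\sqrt{J\Lambda/T}$. ∎

#### A.1.1 Upper bound of Theorem 2

Take $\theta=(\Lambda/T)^{1/(D+2)}$. We may assume $\theta<1$.

Regions of level $\ell\ge1$ are disjoint, and each has mass at least $\theta^\ell$ under the same empirical law. There are thus at most $\theta^{-\ell}$ of them, and $J\le(D+1)\theta^{-D}$. Their rank is at most $D-\ell$. In particular, every $h$ is constant on a region of level $D$, and there we take $\omega_S=0$.

Let $S$ be the remainder of a region $U$ of level $\ell<D$ after $k_S$ removals. The region $U$ was determined before the sample for level $\ell$ was drawn. Each set $S\cap E_U(h)$ is the intersection of $U$ with $k_S+1$ members of $\mathcal H$ or their complements.

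Apply (F2) and (F3), with a union bound over the regions and the possible values of $k_S$. There are at most $T$ of each. The stopping rule gives, for all $h$,
$$\mu(S\cap E_U(h))\le2\theta^{\ell+1}+C(k_S+1)\frac{\log T}{T}=:\frac{\omega_S}{2}.$$
Since $h$ is constant on $S\setminus E_U(h)$, condition (1) holds with $\alpha=0$.

We have $\sum_S(k_S+1)\le2J$, so
$$\sum_S\omega_S\le4D\theta+CJ\log T/T\le C\theta.$$
Also $\sqrt{J\Lambda/T}\le C\theta$. Lemma 1 completes the proof. ∎

#### A.1.2 Upper bound of Theorem 3

In each phase, condition on the earlier phases and on the sequence of visited cells. The first $s$ contexts in a retained cell $S$ are then i.i.d. from $\mu_S$. Importance weights are at most $K/\epsilon$, and at most $T$ cells are retained in total.

By Hoeffding's inequality, (F2) and (F3), the following hold with probability $1-O(1/T)$.

1. Every estimate is within $\epsilon$ of the cell mean that it estimates.
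2. In every retained cell $S$, any two members of $\mathcal H$ that agree on its $s$ contexts differ on a set of $\mu_S$-measure at most $\eta$.

By the second property, every $h$ is within $\eta$ in $L^1(\mu_S)$ of a function that is constant on the children of $S$. Conditional expectation is an $L^1$ contraction. Using also convexity, we get
$$\sum_{S'\text{ child of }S}\int_{S'}|f-f_{S'}|\,d\mu\le2\eta\,\mu(S)\qquad\text{for all }f\in\bar{\mathcal F}.\tag{2}$$

Fix a player $i$. Apply (2) to her constraints with $S=\mathcal Z$. Apply it also to $r_i(b,p_{-i}^\ell,\cdot)$ on each retained $S\in\mathcal P_\ell$. This is allowed because $p^\ell$ is constant on $S$.

Call a non-abandoned context *accurate* if all her estimates are within $2\epsilon$ of the true values at that context. There are at most $K(M+L)$ such estimates. By Markov's inequality, the non-abandoned contexts that are not accurate have mass at most $K(M+L)\cdot2\eta/\epsilon=2\epsilon$.

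At an accurate context, every feasible action passes the constraint test. By Assumption 1, $\hat{\mathcal A}_i$ is then exactly the set of actions that pass, and each of them has constraint values at most $4\epsilon$.

By (F1), the average regret for the estimated gains is at most $3\epsilon$, including $2\epsilon$ for uniform exploration. The true gain from any feasible action is therefore at most $7\epsilon$. Writing $\beta$ for the abandoned mass, we obtain
$$\operatorname{err}(\hat\rho)\le11\epsilon+2\beta.$$

It remains to bound $\beta$. Let $n$ be the length of a phase. For a cell of mass $p$,
$$p\Pr(\operatorname{Bin}(n,p)<s)=\sum_{j<s}\frac{j+1}{n+1}\Pr(\operatorname{Bin}(n+1,p)=j+1)\le\frac{s}{n+1}.$$
By (F2), a cell has at most $s^C$ children. Hence $\mathbb E\beta\le(L+2)^2s^{C(L+2)}/T$.

Choose $\epsilon=C'\sqrt{\log\log T/\log T}$. Since $N\le T$, we have $\log s\le C\log\log T$. For a sufficiently large constant $C'$, this gives $s^{C(L+2)}\le\sqrt T$, and so $\mathbb E\beta\le\epsilon$. ∎

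#### A.1.3 Upper bounds of Theorem 4

For part 1, use cubes of side about $(\Lambda/T)^{1/(d+2)}$. Condition (1) holds with $\alpha$ proportional to this side and $\omega_S=0$. Apply Lemma 1.

For part 2, write $f(z)=\langle f,\psi(z)\rangle$ with $\|\psi(z)\|\le1$. We replace the rank in Algorithm 2 by the perceptron potential. Fix $\epsilon\in(0,1/2)$, and set $D=\lfloor\epsilon^{-2}\rfloor$ and $\theta=\epsilon^3$. Each region of level $\ell$ will have a center $y$ such that
$$\|\psi(z)-y\|^2\le1-\ell\epsilon^2\quad\text{on the region}.\tag{3}$$
The region $\mathcal Z$ has level $0$ and center $0$.

For the current remainder $S$ of a region, define
$$\phi_f(z)=\mathbf 1_S(z)\,[\langle f,\psi(z)-y\rangle-\epsilon]_+\in[0,1].$$
By (F4), $C\Lambda\theta^{-2(D+1)}$ fresh contexts estimate all the integrals $\int\phi_f\,d\mu$ to within $\theta^{D+1}$, with probability $1-T^{-2}$.

Suppose some estimate is at least $2\theta^{\ell+1}$. Then split off $\{\phi_f>0\}$ as a region of level $\ell+1$ with center $y+\epsilon f$, and test the new remainder with fresh contexts. The new region has mass at least $\theta^{\ell+1}$. It satisfies (3), because on it
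$$\|\psi(z)-y-\epsilon f\|^2\le\|\psi(z)-y\|^2-2\epsilon^2+\epsilon^2.$$

Otherwise declare $S$ a cell. In this case, every $f\in\mathcal F$ satisfies
$$\int_S|f-f_S|\,d\mu\le2\int_S|\langle f,\psi-y\rangle|\,d\mu\le2\epsilon\mu(S)+2\int(\phi_f+\phi_{-f})\,d\mu\le2\epsilon\mu(S)+12\theta^{\ell+1}.$$

By (3), levels are at most $D$. There are at most $\theta^{-\ell}$ regions of level $\ell$. Thus (1) holds with $\alpha=2\epsilon$ and $\sum_S\omega_S\le12(D+1)\theta=O(\epsilon)$.

The number of cells is $J=\epsilon^{-O(\epsilon^{-2})}$. There are at most $2J$ tests, which use $\Lambda\epsilon^{-O(\epsilon^{-2})}$ rounds. For $\epsilon=C'\sqrt{\log\log T/\log T}$ with $C'$ large, both quantities are at most $\sqrt T$. Apply Lemma 1. ∎

### A.2 Lower bounds

All games below have actions $\pm1$ and constraints $g\equiv0$. Duplicating actions and adding dummy players extends the bounds to larger $K$ and $N$.

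Let $\mu$ be uniform on a finite set $\mathcal Z_0$. Call a game *$\lambda$-revealing* if there is a map $\operatorname{dec}:\mathcal A\to\mathcal Z_0$ such that every $\lambda$-c.z.CCE satisfies $\Pr(\operatorname{dec}(a)\ne z)\le1/16$.

**Lemma 2.** *If an $n$-player game with rewards in $\bar{\mathcal F}$ is $\lambda$-revealing, with $0<\lambda\le1$, then*
$$\mathcal E(T,n+1)\ge\tfrac1{32}\min\{\lambda,\sqrt{|\mathcal Z_0|/T}\}.$$

*Proof.* Put $\gamma=\min\{1/2,\sqrt{|\mathcal Z_0|/(6T)}\}$ and draw $\sigma\in\{\pm1\}^{\mathcal Z_0}$ uniformly. Add a player $0$ with reward $\gamma a_0\sigma(\operatorname{dec}(a))$, measured by a $\pm1$ coin. This reward is constant in $z$, so it lies in $\bar{\mathcal F}$. All other measurements are noiseless.

Let $P_\sigma$ be the law of the interaction, and let $\sigma^z$ be $\sigma$ with entry $z$ flipped. The divergence between coins of means $\gamma$ and $-\gamma$ is at most $3\gamma^2$. By the chain rule,
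$$\frac1{|\mathcal Z_0|}\sum_z\operatorname{KL}(P_\sigma\|P_{\sigma^z})\le\frac{3\gamma^2}{|\mathcal Z_0|}\sum_z\mathbb E_\sigma\#\{t:\operatorname{dec}(a^t)=z\}=\frac{3\gamma^2T}{|\mathcal Z_0|}\le\frac12.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. Draw a fresh context $z$ and a profile from $\hat\rho(z)$. Pairing $\sigma$ with $\sigma^z$ gives $\Pr(a_0\ne\sigma(z))\ge1/4$.

Let $\delta=\mathbb E\operatorname{err}(\hat\rho)$, averaged over $\sigma$. The original players' rewards do not depend on $a_0$. Hence Markov's inequality gives $\Pr(\operatorname{dec}(a)\ne z)\le1/16+\delta/\lambda$.

By deviating to $\sigma(z)$, player $0$ gains at least
$$2\gamma\big(\mathbf 1\{a_0\ne\sigma(z)\}-2\cdot\mathbf 1\{\operatorname{dec}(a)\ne z\}\big).$$
Therefore $\delta\ge2\gamma(1/8-2\delta/\lambda)$, which implies $\delta\ge\min\{\lambda/32,\gamma/8\}$. ∎

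Taking $n=0$ and one context proves the lower bound in Theorem 1(1).

For Theorem 1(3), let $\mu$ be uniform on $2T$ contexts on which $\mathcal H$ realizes all patterns. Give one player the reward $a(2h(z)-1)/3$, where $h$ realizes a uniformly random pattern. At least half of the contexts remain unseen, and on these the output is wrong with probability $1/2$. The expected gap is at least $\frac23\cdot\frac14=\frac16$.

The next lemma turns a vector field into a game. From now on, write $\langle x,y\rangle=\frac1n\sum_ix_iy_i$ for $x,y\in\mathbb R^n$.

**Lemma 3.** *Let a randomized procedure map $a\in[-1,1]^n$ to an outcome $v(a)$ in a finite set. Suppose it accesses $a$ only through at most $q$ adaptive comparisons $\langle a,e\rangle\ge\tau$. Here $e\in[-1,1]^n$, and each $\tau$ is fresh and uniform on an interval of length $\zeta$. Let $w(v,\cdot)$ have all its coordinates in $\bar{\mathcal F}$.*

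*Then there is an $n$-player game with rewards in $\bar{\mathcal F}$ such that, for all $a,x\in\{\pm1\}^n$ and all $z$,*
$$\frac1n\sum_i\big[r_i(x_i,a_{-i},z)-r_i(a,z)\big]\ge\mathbb E\langle x-a,w(v(a),z)\rangle-\frac{4q}{n\zeta}.$$

*Proof.* Let $a^{(i)}$ be $a$ with entry $i$ replaced by $0$. Set
$$r_i(a,z)=a_i\,\mathbb E\,w_i(v(a^{(i)}),z).$$
This lies in $\bar{\mathcal F}$ by convexity and symmetry. The gain of player $i$ is $(x_i-a_i)\,\mathbb E\,w_i(v(a^{(i)}),z)$.

Run the procedure on $a$ and $a^{(i)}$ with the same randomness. Inner products differ by at most $1/n$, so the outcomes differ with probability at most $q/(n\zeta)$. Replacing $a^{(i)}$ by $a$ thus changes the gain by at most $4q/(n\zeta)$. ∎

#### A.2.1 Lower bound of Theorem 2

Querying $\mathbf 1\{z_j=1\}$ for $j=1,\dots,D$ gives a shattered tree of depth $D$. Conversely, the functions on a path of a shattered tree are distinct, and exactly $D$ functions equal $1$ at any context. The all-ones path therefore has length at most $D$.

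Let $B=\lceil T^{1/(D+2)}\rceil$ and $\mathcal Z_0=\{1,\dots,B\}^D$. For $j\le D$ and $u\le B$, give player $(j,u)$ the reward
$$a_{j,u}\,(2\cdot\mathbf 1\{z_j=u\}-1)/3.$$
In a $\lambda$-c.z.CCE, each player misses her dominant action with probability at most $3\lambda/2$. The dominant actions determine $z$. By a union bound, the game is $1/(24DB)$-revealing. Since $\sqrt{B^D/T}\ge1/B$, Lemma 2 gives the claim. ∎

#### A.2.2 Lower bound of Theorem 3

Let $L$ be the smallest odd integer with $2^L\ge T$. Take $\mathcal Z_0=\{z_1,\dots,z_{2^L}\}$ from Fact 1. Identify these contexts, in order, with the leaves of a binary tree of depth $L$.

*Encoding.* Let $\Sigma$ be a sum of $L$ independent uniform signs, and put $\kappa=\mathbb E|\Sigma|/L$. Hölder's inequality and $\mathbb E\Sigma^4\le3L^2$ give $\kappa\ge1/\sqrt{3L}$.

Let $n=\lceil CL^2\rceil$. Give each non-root node $u$ an independent uniform vector $e_u\in\{\pm1\}^n$. For a leaf $z$, let $x(z)$ be the coordinatewise majority of the $L$ vectors on its path.

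The mean of $\langle x(z),e_u\rangle$ is $\kappa$ if $u$ is on this path, and $0$ otherwise. A deviation of $\kappa/8$ has probability at most $2e^{-n\kappa^2/128}$, and there are at most $2^{2L+1}$ pairs $(z,u)$. For large $C$, we can therefore fix vectors such that
$$\langle x(z),e_u\rangle\ge\tfrac78\kappa\quad\text{for }u\text{ on the path to }z,\qquad\langle x(z),e_u\rangle\le\tfrac18\kappa\quad\text{otherwise}.\tag{4}$$

*Decoding.* Given $a$, walk down from the root. A child $u$ passes its test if $\langle a,e_u\rangle\ge\tau$, where $\tau$ is fresh and uniform on $[\kappa/4,3\kappa/4]$. Move to the first child that passes. Stop at a leaf, or when neither child passes. Call the final node $v(a)$. The walk uses at most $2L$ comparisons.

*Rewards.* For a node $v$ and a leaf $z$, define
$$7w(v,z)=\begin{cases}e_u&\text{if }v\text{ is a strict ancestor of }z\text{ and }u\text{ is its child toward }z,\\0&\text{if }v=z,\\-e_v&\text{if }v\text{ is not on the path to }z.\end{cases}$$
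For fixed $v$, each coordinate of $7w(v,\cdot)$ takes values in $[-1,1]$ and has at most three jumps along the ordered leaves. It is thus a linear combination of the constant $1$ and at most three thresholds $h_k$, with absolute coefficients summing to at most $7$. Hence each coordinate of $w(v,\cdot)$ extends to a member of $\bar{\mathcal F}$.

We claim that every outcome $v=v(a)$ satisfies
$$\langle x(z)-a,w(v,z)\rangle\ge\frac{\kappa}{56}\,\mathbf 1\{v\ne z\}.\tag{5}$$

- If $v$ is a strict ancestor of $z$, its child $u$ toward $z$ failed its test. So $\langle a,e_u\rangle\le3\kappa/4$, and (4) gives $\langle x(z)-a,e_u\rangle\ge\kappa/8$.
- If $v$ is off the path, it is not the root and it passed its test. So $\langle a,e_v\rangle\ge\kappa/4$, and (4) gives $\langle x(z)-a,-e_v\rangle\ge\kappa/8$.
- If $v=z$, both sides of (5) vanish.

*Conclusion.* Put $\lambda=\kappa/3584$ and take the game of Lemma 3. Its error term is $16L/(n\kappa)$, which is at most $\lambda$ for large $C$.

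In a $\lambda$-c.z.CCE, the deviation $z\mapsto x_i(z)$ gains at most $\lambda$ for every player $i$. Averaging over the players and using (5) yields
$$\Pr(v(a)\ne z)\le112\lambda/\kappa=1/32.$$

Let $\operatorname{dec}(a)$ be a most likely leaf under $v(a)$. If $\operatorname{dec}(a)\ne z$, then $v(a)\ne z$ with probability at least $1/2$ over the thresholds. Hence $\Pr(\operatorname{dec}(a)\ne z)\le1/16$, and the game is $\lambda$-revealing.

Since $|\mathcal Z_0|\ge T$, Lemma 2 gives $\mathcal E(T,n+1)\ge c/\sqrt{\log T}$. ∎

#### A.2.3 Lower bounds of Theorem 4

**Part 1.** Let $B=2^L$ be the smallest power of two with $B\ge T^{1/(d+2)}$. The image of $(f_1,\dots,f_d)$ contains a cube $y+[0,c_0]^d$.

Consider the vectors $k\in\{0,\dots,B-1\}^d$ whose coordinates are multiples of $96d$. For each of them, choose a context with image $y+c_0k/B$. These contexts form $\mathcal Z_0$, and $|\mathcal Z_0|\ge cB^d$.

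We use a separate team of players to reveal each coordinate. Fix a coordinate $j$, and from now on write $k$ for $k_j$.

*Encoding.* Identify $0,\dots,B-1$ with the leaves of a binary tree of depth $L$. At each depth, assign distinct rows of a $B\times B$ Hadamard matrix to the nodes. Define two families of vectors, each with $L$ blocks.

- Block $\ell$ of $x(k)$ is the row of the depth-$\ell$ node on the path to $k$.
- For an integer $t$, block $\ell$ of $U_t$ is the row of the sibling of the depth-$\ell$ node on the path to $t$. It is negated if that sibling is a left child.

Only the block where the two paths diverge contributes to the inner product, so $\langle x(k),U_t\rangle=\operatorname{sign}(k-t)/L$. Extend $U_t$ to $t\in[0,B-1]$ by linear interpolation. Then $L\langle x(k),U_t\rangle$ equals $k-t$ clipped to $[-1,1]$, and hence
$$(k-t)\langle x(k),U_t\rangle\ge(|k-t|-\tfrac14)/L.\tag{6}$$
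Repeat all coordinates equally often to reach a length $n=\Theta(L^3B)$, with a sufficiently large constant.

*Decoding.* The function $\varphi(t)=\langle a,U_t\rangle$ is $2$-Lipschitz and bounded by $1$ in absolute value. Bisect $[0,B-1]$ for $q=L+\lceil\log_2(8L)\rceil$ steps. At each midpoint, compare $\varphi$ with a fresh threshold uniform on $[-\frac1{4L},\frac1{4L}]$. Keep the right half if $\varphi$ is at least the threshold, and the left half otherwise.

The final interval $[t,t']$ has length at most $1/(8L)$. Output $t=t(a)$. We claim that
$$(k-t)\varphi(t)\le\frac{|k-t|}{2L}+\frac1{8L}.\tag{7}$$

- If $k<t$, then $t>0$ was a tested midpoint, so $\varphi(t)\ge-1/(4L)$.
- If $k\ge t$ and $t'<B-1$, then $\varphi(t')\le1/(4L)$, so $\varphi(t)\le1/(2L)$.
- If $k\ge t$ and $t'=B-1$, then $k-t\le1/(8L)$.

Each case gives (7).

*Rewards.* Set
$$w(t,z)=\tfrac12\big(f_j(z)-y_j-c_0t/B\big)U_t.$$
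Its coordinates lie in $\bar{\mathcal F}$, because $y_j+c_0t/B\in[-1,1]$. On $\mathcal Z_0$, it equals $\frac{c_0}{2B}(k-t)U_t$. With $\lambda=c_0/(4LB)$, inequalities (6) and (7) give
$$\langle x(k)-a,w(t(a),z)\rangle\ge\lambda\,(|k-t(a)|-1).$$

Take the game of Lemma 3 for this team. Its error term $8Lq/n$ is at most $\lambda$ by the choice of $n$. Every $\lambda$-c.z.CCE therefore satisfies $\mathbb E|k-t(a)|\le3$.

Decode $k$ as the allowed value nearest to the mean of $t(a)$ over the thresholds. An error requires this mean to be at distance at least $48d$ from $k$. By Jensen's and Markov's inequalities, this has probability at most $1/(16d)$.

The $d$ teams together thus form a $\lambda$-revealing game with $O(BL^3)$ players. Since $\sqrt{|\mathcal Z_0|/T}\ge c/B$, Lemma 2 gives the bound $c/(LB)$, as claimed.

**Part 2.** Let $n=\lceil8\log T\rceil$. By Hoeffding's inequality, a Hamming ball of radius $n/4$ covers at most a fraction $e^{-n/8}$ of the cube. Greedy selection gives a set $\mathcal Z_0\subseteq\{\pm n^{-1/2}\}^n$ of at least $T$ points, with pairwise Hamming distances at least $n/4$.

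Let $r_i(a,z)=a_iz_i$, and decode $a$ to the point of $\mathcal Z_0$ with the nearest sign pattern. Deviating to $\operatorname{sign}(z_i)$ never hurts player $i$. If decoding fails, at least $n/8$ players each gain $2/\sqrt n$ by doing so.

The average gap is therefore at least $\Pr(\operatorname{dec}(a)\ne z)/(4\sqrt n)$. The game is $1/(64\sqrt n)$-revealing, and Lemma 2 completes the proof. ∎
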